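\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\bbq}{\mathfrak q}
\newcommand{\bbr}{\mathfrak r}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Hamil}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\scpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On the Rate of $L^q$ Convergence of the Exact\\ Hamiltonian Monte Carlo for Light-Tailed Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

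\begin{document}
\maketitle

\begin{abstract}
We prove rates of convergence for Hamiltonian Monte Carlo with exact motion and an arbitrary fixed integration time, for several classes of superquadratic potentials on $\Real^d$. The input is measured in $L^\bbq$ and the error in $L^\bbr$, $\bbr<\bbq$. For Gaussian momenta and every positive $C^2$ potential homogeneous of degree $\beta>2$, the error after $n$ steps is $O(\exp(-cn^{\beta/(\beta+2)}))$, and the exponent is optimal in this class. If the potential is also convex, we bound the number of steps explicitly, with no smoothness constant. Without homogeneity, under virial inequalities and bounds on three derivatives, the rate is polynomial and in general no better. It is faster than every power of $n$ when the potential and kinetic energies are polynomials with positive definite leading forms, not both quadratic.
\end{abstract}

\noindent\textbf{Keywords:} Rate of convergence, $L^\bbq$ spaces, Hamiltonian Monte Carlo, resonance

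\section{Introduction}

Hamiltonian Monte Carlo (HMC)~\cite{DKPR} samples a target density $\bbf\propto e^{-U}$ on $\bbQ=\Real^d$ with the help of an auxiliary density $\bbg\propto e^{-K}$ on $\bbP=\Real^d$. In one step the current point $q$ receives a momentum $p$ drawn from $\bbg$. The pair follows the motion $(Q,P)=H_t(q,p)$ of the energy $\Hamil=U(q)+K(p)$ for a fixed time $t$, and then $P$ is discarded. Ghosh, Lu and Nowicki~\cite{GLNq} study the algorithm through the operator
\begin{equation}\label{eq:T}
\cT h(q)=\int_\bbP (h\cdot\bbg)\circ H_t(q,p)\,dp .
\end{equation}
Assuming that $\cT$ is self-adjoint and that the motion has the coverage property $Q(q,\bbP)=\bbQ$, they obtain convergence of $\cT^nh$ in $L^\bbq$, strong for $2\le\bbq<\infty$ and weak for $1<\bbq<2$. They leave open how fast this convergence is.

For strongly log-concave densities with bounded Hessians and small $t$ it is exponential~\cite{GLN2}. The contraction estimates of~\cite{BEZ,CV,MS} likewise need a bound $|\nabla^2U|\le L$ and a time $t\lesssim L^{-1/2}$. Longer times may resonate with the periods of the motion, and the usual remedy is to make $t$ random~\cite{Mac,BS}; see~\cite{BR,MSWW} for recent mixing bounds. The leapfrog version of the algorithm is geometrically ergodic for certain potentials of at most quadratic growth~\cite{DMS,LBBG}, but not for lighter tails~\cite{LBBG,Gru}. For the exact motion, light tails are treated in~\cite{LBBG} by letting the integration time depend on the state.

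In this paper $t$ is fixed and arbitrary, and the potential is superquadratic. Then no time is short. Already for $U=q^4$ the periods tend to zero as the energy grows, so every $t$ is resonant at infinitely many energies. In higher dimensions the motion may also be chaotic. To our knowledge no rate of convergence was known in this setting. We show that the scale of $L^\bbq$ spaces provides one. There need not be a uniform rate from $L^\bbq$ to itself, but under the assumptions of Section~\ref{sec:results} there is one from $L^\bbq$ to every $L^\bbr$ with $\bbr<\bbq$. For homogeneous potentials we find the optimal exponent.

\medskip

The main argument never differentiates the motion. For a homogeneous potential, rescaling phase space rescales time~\cite[\S10]{LL}. This symmetry prevents a function of $q$ from having its frequencies concentrated near the resonant set $(\pi/t)\mathbb Z$. We make this quantitative with the positive commutator method of Putnam and Mourre~\cite{Put,Mou}, which has been applied to other flows, for instance in~\cite{Tie}. The test function to which we apply it comes from hypocoercivity~\cite{DoMS}. The passage from the resulting inequality to a rate is that of weak Poincar\'e inequalities~\cite{RW,ALPW}. Without homogeneity we use instead the growth of the action with the energy, which is familiar from the variational theory of periodic orbits~\cite{Rab}, together with the classical link between controllability and minorization~\cite[Ch.~7]{MT}.

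\section{Results}\label{sec:results}

We normalize $\int\bbf=\int\bbg=1$. As in~\cite{GLNq}, $\|h\|_\bbq$ is the norm of the likelihood $h/\bbf$ in $L^\bbq(\bbf\,dq)$, and $L^\bbq$ is the space of those $h$ for which it is finite. For $1\le\bbr<\bbq\le\infty$ the worst error after $n$ steps is
\[
\rho_n(\bbq,\bbr)=\sup\Big\{\big\|\cT^nh-\bbf\cdot{\textstyle\int} h\big\|_\bbr:\ \|h\|_\bbq\le1\Big\},
\qquad \rho_n=\rho_n(\infty,2).
\]
For example, a probability density $h\le A\bbf$ satisfies $\int|\cT^nh-\bbf|\le A\rho_n$. The letters $c,C$ denote positive constants that may depend on $U,K,d,t,\bbq,\bbr$ and may change from line to line.

The first two theorems assume the following \textbf{homogeneity properties}:
\begin{itemize}
\item $K(p)=|p|^2/2$;
\item $U\in C^2(\Real^d)$ and $U(q)>0$ for $q\ne0$;
\item there is $\beta>2$ such that $U(sq)=s^\beta U(q)$ for all $s>0$.
\end{itemize}

\begin{thm}\label{thm:hom}
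Assume the homogeneity properties. For every $t>0$ and $1\le\bbr<\bbq\le\infty$,
\[
\rho_n(\bbq,\bbr)\le C\exp\big(-c\,n^{\beta/(\beta+2)}\big).
\]
If moreover $U(q)=a|q_1|^\beta+U_1(q_2,\dots,q_d)$, then also $\rho_n(\bbq,\bbr)\ge c\exp\big(-C\,n^{\beta/(\beta+2)}\big)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:hom} and Lemma~\ref{lem:wpi} we have
\[
\rho_n^2\le\exp(-cnE^{-2/\beta})+Ce^{-E/2}\qquad\text{for all }E\ge1 .
\]
Take $E=n^{\beta/(\beta+2)}$. The lower bound on $\rho_n$ is Proposition~\ref{prop:low1}. Lemma~\ref{lem:pairs} transfers both bounds to all pairs $(\bbq,\bbr)$.
\end{proof}

Let $R(E)=\max\{|q|:U(q)\le E\}$. Let $C_P$ be the Poincar\'e constant of the target, that is, the least constant with $\operatorname{Var}_\bbf\psi\le C_P\int|\nabla\psi|^2\bbf$ for all smooth $\psi$.

\begin{thm}\label{thm:convex}
There is an absolute constant $C_0$ with the following property. Assume the homogeneity properties and that $U$ is convex. Let $t>0$, $0<\epsilon<1$ and $\ell=\log(2/\epsilon)$. Then $\rho_n\le\epsilon$ whenever
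\begin{equation}\label{eq:mix}
n\ \ge\ C_0\,\ell\,\Big(1+\frac{R(d+\ell)^2+\beta^2d\,C_P}{(\beta-2)^2\,t^2}\Big).
\end{equation}
On the other hand, for $U=|q|^4/(4d)$, large $d$ and $t\in2\pi\mathbb N$, we have $\rho_n\ge1/2$ for all $n\le d/(20t^2)$.
\end{thm}

\begin{proof}
For convex $U$, Proposition~\ref{prop:hom} holds with $\Gamma=1$. Take $E=16(d+\ell)$ there. Then $4\eta\le\epsilon^2/2$, and $R(2E)^2\le32R(d+\ell)^2$ by homogeneity. Lemma~\ref{lem:wpi} gives $\rho_n\le\epsilon$ for $n\ge2B\ell$. The last statement is Proposition~\ref{prop:low2}.
\end{proof}

For the third theorem let $U,K\in C^3(\Real^d)$, and let $\beta,\gamma>1$ satisfy $\sigma:=1/\beta+1/\gamma<1$. Let $(\Phi,b)$ stand for each of the two pairs $(U,\beta)$ and $(K,\gamma)$. We assume that $\Phi(x)\ge1+c|x|^b$, after adding a constant to $\Phi$ if needed. We write $N_\Phi=|\nabla\Phi|+|\nabla^2\Phi|+|\nabla^3\Phi|$ and assume that one of the following \textbf{virial conditions} holds for both pairs:
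\begin{itemize}
\item[(V1)] $N_\Phi\le C\Phi$ and $x\cdot\nabla\Phi\ge b\Phi-C$; in addition $p\cdot\nabla K\le CK$. In this case we put $\theta=1$.
\item[(V2)] $N_\Phi+|x\cdot\nabla\Phi-b\Phi|\le C\Phi^\theta$ for some $\theta\in[\sigma,1)$.
\end{itemize}

\begin{thm}\label{thm:gen}
Under either virial condition, for every $t\ne0$ and $1\le\bbr<\bbq\le\infty$,
\[
\rho_n(\bbq,\bbr)\le C\exp\big(-c\,(\log n)^{1/\theta}\big).
\]
So the rate is polynomial under \textup{(V1)} and faster than every power of $n$ under \textup{(V2)}. For every $t>0$ there is a potential on $\Real$ satisfying \textup{(V1)} with Gaussian momenta for which $\rho_n(\bbq,\bbr)\ge n^{-2}$ for infinitely many $n$.
\end{thm}

\begin{proof}
For large $n$ choose $E$ in Proposition~\ref{prop:gen} so that $B=\sqrt n$, that is, $E=c(\log n)^{1/\theta}$. Then apply Lemmata~\ref{lem:wpi} and~\ref{lem:pairs}. The example is Proposition~\ref{prop:low3}.
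\end{proof}

\begin{cor}
Under the assumptions of Theorem~\ref{thm:hom} or Theorem~\ref{thm:gen}, $\cT^nh\to\bbf\cdot\int h$ strongly in $L^\bbq$ for every $h\in L^\bbq$ and $1\le\bbq<\infty$. Under the homogeneity properties or \textup{(V2)}, the stationary chain satisfies the central limit theorem for every observable $\varphi$ with $\int|\varphi|^\bbq\bbf<\infty$ for some $\bbq>2$.
\end{cor}

\begin{proof}
Bounded likelihoods are dense and $\cT$ is a contraction, which gives the first claim. In particular the chain is ergodic. Let $T$ be its transition operator (Section~\ref{sec:T}) and let $\varphi$ have mean zero. Since $\sum_n\rho_n(\bbq,2)<\infty$, the series $\psi=\sum_{n\ge0}T^n\varphi$ converges in $L^2(\bbf\,dq)$, and $\varphi=\psi-T\psi$. For observables of this form the central limit theorem, with variance $\int(\psi^2-(T\psi)^2)\bbf$, is the theorem of Gordin and Lif\v sic~\cite{GL}.
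\end{proof}

\begin{rem}\
\begin{itemize}
\item No coverage property is assumed. In Theorem~\ref{thm:gen} the density $\bbg$ need not be even, so $\cT$ need not be self-adjoint.
\item Suppose that $U$ and $K$ are polynomials of degrees $\beta,\gamma$ with positive definite leading forms, not both quadratic. Then (V2) holds with $\theta=1-1/\max(\beta,\gamma)$. This includes the $\phi^4$ model on a finite lattice. With Gaussian momenta, (V1) allows potentials such as $q_1^4+q_2^6$ and $\sum_i\cosh q_i$.
\item For $U=|q|^4/(4d)$ the constant $C_P$ is bounded independently of $d$~\cite{Bob}. For fixed $\epsilon$ the right side of~\eqref{eq:mix} is then of order $1+d/t^2$, which matches the lower bound.
\item The restriction $\bbr<\bbq$ cannot be dropped. A uniform rate from $L^\bbq$ to itself would be exponential, which the lower bound in Theorem~\ref{thm:hom} excludes.
\item All results concern the exact motion. The constants in Theorems~\ref{thm:hom} and~\ref{thm:gen} depend on the dimension. We do not know whether the rate of Theorem~\ref{thm:hom} persists for polynomials with lower order terms.
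\end{itemize}
\end{rem}

\section{The iterates of $\cT$ in $L^\bbq$}\label{sec:T}

In all the cases above the level sets of $\Hamil$ are compact. So the motion exists for all times and preserves the probability $\mu=\bbf\,\bbg\,dq\,dp$. On likelihoods $\varphi=h/\bbf$ the operator~\eqref{eq:T} becomes the Markov operator
\[
T\varphi(q)=\int_\bbP\varphi(Q(q,p))\,\bbg(p)\,dp .
\]
It preserves the mean $\bar\varphi=\int\varphi\,\bbf$ and contracts the norm $|\cdot|_\bbq$ of $L^\bbq(\bbf\,dq)$. Its adjoint $T^\dag$ is the same operator for the time $-t$, and $T^\dag=T$ when $K$ is even~\cite{GLNq}. From now on $\|\cdot\|$ and $\scpr\cdot\cdot$ refer to $L^2(\mu)$, and functions of $q$ are regarded as functions on $\bbQ\times\bbP$.

\begin{lem}\label{lem:pairs}
Let $1\le\bbr<\bbq\le\infty$ and $k=\min(1,2/\bbr)$. Then
\[
\tfrac12\rho_n^2\le\rho_n(\infty,1)\le\rho_n(\bbq,\bbr)\le4\rho_n^{\,k(1-\bbr/\bbq)} .
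\]
\end{lem}

\begin{proof}
The first inequality follows from $\|\psi\|^2\le|\psi|_1|\psi|_\infty$, and the second from the monotonicity of the norms. If $|\varphi|\le A$, then $\psi=T^n\varphi-\bar\varphi$ satisfies $|\psi|_\infty\le2A$ and $\|\psi\|\le A\rho_n$. Hence $|\psi|_\bbr\le2A\rho_n^k$, which settles $\bbq=\infty$. If $\bbq<\infty$ and $|\varphi|_\bbq\le1$, then $|\varphi\one_{|\varphi|>A}|_\bbr\le A^{1-\bbq/\bbr}$. So $\rho_n(\bbq,\bbr)\le2A\rho_n^k+2A^{1-\bbq/\bbr}$ for every $A>0$, and we make the two terms equal.
\end{proof}

\begin{lem}\label{lem:wpi}
Let $m\in\mathbb N$, $B\ge1$ and $\eta>0$. Suppose that every bounded $\varphi$ with $\bar\varphi=0$ satisfies
\begin{equation}\label{eq:wpi}
\|\varphi\|^2\le B\big(\|\varphi\|^2-\|T^m\varphi\|^2\big)+\eta\,|\varphi|_\infty^2 .
\end{equation}
Then $\rho_n^2\le\exp(-\lfloor n/m\rfloor/B)+4\eta$.
\end{lem}

\begin{proof}
Let $|\varphi|\le1$ and $a_j=\|T^{jm}\varphi-\bar\varphi\|^2$. Then $a_0\le1$, and~\eqref{eq:wpi} gives
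$a_{j+1}-4\eta\le(1-1/B)(a_j-4\eta)$. The remaining steps do not increase the norm.
\end{proof}

\section{The scaling operators $S_a$}\label{sec:scaling}

In this section and the next we assume the homogeneity properties. Put
\[
\kappa=\beta/2-1>0,\qquad \nu=d\,(1/\beta+1/2)\le d .
\]
The operators $V_sF=F\circ H_s$ form a strongly continuous unitary group on the complex space $L^2(\mu)$. We write $V_s=e^{is\Omega}$ with $\Omega$ self-adjoint. Every $Y\in C_c^1(\Real^{2d})$ lies in the domain of $\Omega$, and
\[
i\Omega Y=XY,\qquad X=p\cdot\nabla_q-\nabla U\cdot\nabla_p .
\]
The next lemma shows that $T$ can nearly preserve the norm of $\varphi$ only if the spectral measure of $\varphi$ for $\Omega$ is concentrated near $(\pi/t)\mathbb Z$.

\begin{lem}\label{lem:sin}
For $\varphi\in L^2(\bbf\,dq)$ we have $\|\sin(t\Omega)\varphi\|^2\le\|\varphi\|^2-\|T\varphi\|^2$.
\end{lem}

\begin{proof}
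The motion is reversible, so $V_t\varphi(q,-p)=V_{-t}\varphi(q,p)$. The part of $V_t\varphi$ that is odd in $p$ is therefore $\frac12(V_t-V_{-t})\varphi=i\sin(t\Omega)\varphi$. The function $T\varphi$ is the orthogonal projection of $V_t\varphi$ on the functions of $q$, and these are even in $p$. So $\|T\varphi\|^2+\|\sin(t\Omega)\varphi\|^2\le\|V_t\varphi\|^2=\|\varphi\|^2$.
\end{proof}

For $a\in\Real$ let $\Sigma_a(q,p)=(e^aq,e^{\beta a/2}p)$. This map has Jacobian $e^{\beta\nu a}$, and $\Hamil\circ\Sigma_a=e^{\beta a}\Hamil$. Hence
\[
S_aF=\exp\Big(\tfrac12\beta\nu a-\tfrac12(e^{\beta a}-1)\Hamil\Big)\cdot F\circ\Sigma_a
\]
is unitary on $L^2(\mu)$. For $Y\in C^1_c$ the curve $a\mapsto S_aY$ is differentiable at $0$ in $L^2(\mu)$, with derivative
\[
DY=D_0Y-\tfrac\beta2(\Hamil-\nu)Y,\qquad D_0=q\cdot\nabla_q+\tfrac\beta2\,p\cdot\nabla_p .
\]
If $q(s)$ solves $\ddot q=-\nabla U(q)$, then so does $e^aq(e^{\kappa a}s)$. Thus $H_s\circ\Sigma_a=\Sigma_a\circ H_{e^{\kappa a}s}$. Since $\Hamil$ is conserved, $S_aV_s=V_{e^{\kappa a}s}S_a$, that is,
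\begin{equation}\label{eq:comm}
S_a^{-1}\,\Omega\,S_a=e^{-\kappa a}\,\Omega .
\end{equation}

\begin{lem}[Non-concentration]\label{lem:key}
Let $Y\in C_c^1$ and $W=XY$. For $0<\delta\le1$ let
$A_\delta=\{\lambda\in\Real:\dist(t\lambda,\pi\mathbb Z)\le\delta/2\}$. Then
\[
\|\one_{A_\delta}(\Omega)W\|^2\le\delta\Big(\|W\|^2+\frac4{\kappa t}\,\|DY\|\,\|W\|\Big).
\]
\end{lem}

\begin{proof}
Let $g\in C_c(\Real)$ be real. Put $G(\lambda)=\int_0^\lambda g$ and $k(\lambda)=\int_0^\lambda s\,g(s)\,ds$. The function $k$ is bounded and $C^1$, and $\lambda k'(\lambda)=\lambda^2g(\lambda)$ is bounded. By~\eqref{eq:comm},
\[
\scpr{k(\Omega)S_aY}{S_aY}=\scpr{k(e^{-\kappa a}\Omega)Y}{Y}.
\]
Differentiating at $a=0$ and using $W=i\Omega Y$ we get
\[
2\operatorname{Re}\scpr{k(\Omega)Y}{DY}=-\kappa\,\scpr{g(\Omega)W}{W}.
\]
Integration by parts gives $|k(\lambda)|\le2|\lambda|\sup|G|$, so $\|k(\Omega)Y\|\le2\sup|G|\cdot\|W\|$. Therefore
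\begin{equation}\label{eq:mourre}
\kappa\,|\scpr{g(\Omega)W}{W}|\le4\sup|G|\cdot\|DY\|\,\|W\| .
\end{equation}

Now let $\zeta(\lambda)=\max\{0,\,1-\dist(t\lambda,\pi\mathbb Z)/\delta\}$. This function is even and $\pi/t$-periodic, with mean $\delta/\pi$. The primitive $\int_0^\lambda(\zeta-\delta/\pi)$ is odd and $\pi/t$-periodic. On $[0,\pi/(2t)]$ it is a difference of two numbers from $[0,\delta/(2t)]$. So its modulus never exceeds $\delta/(2t)$.

Choose zeros $\lambda_j\to\infty$ of $\zeta-\delta/\pi$ and apply~\eqref{eq:mourre} to $g=(\zeta-\delta/\pi)\one_{[-\lambda_j,\lambda_j]}$. By dominated convergence,
\[
\scpr{\zeta(\Omega)W}{W}\le\frac\delta\pi\|W\|^2+\frac{2\delta}{\kappa t}\|DY\|\,\|W\| .
\]
The claim follows because $\one_{A_\delta}\le2\zeta$.
\end{proof}

The unbounded factor $\Hamil-\nu$ in $D$ costs very little.

\begin{lem}\label{lem:D}
For real $Y\in C^1_c$ we have $\|DY\|\le\|D_0Y\|+\beta\sqrt d\,\|Y\|$.
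\end{lem}

\begin{proof}
Let $Z=\beta(\Hamil-\nu)$. The field $D_0$ has divergence $\beta\nu$, and $D_0\Hamil=\beta\Hamil$. So $\int D_0F\,d\mu=\int ZF\,d\mu$ for $F\in C^1_c$. With $F=ZY^2$ this gives
$2\int ZY\,D_0Y\,d\mu=\int(Z^2-\beta^2\Hamil)Y^2d\mu$. Expanding $\|D_0Y-ZY/2\|^2$ we find
\[
\|DY\|^2=\|D_0Y\|^2+\beta^2\int\Big(\frac\Hamil2-\frac{(\Hamil-\nu)^2}4\Big)Y^2\,d\mu .
\]
The bracket is at most $\nu/2+1/4\le d$.
\end{proof}

\section{The decrease of the norm for a homogeneous potential}

We apply Lemma~\ref{lem:key} to a function $W$ whose average over $p$ is close to a given $\varphi$. It is built from the operator $\cL u=\Delta u-\nabla U\cdot\nabla u$, about which we need some standard facts. Here Hessians carry the Hilbert--Schmidt norm.

\begin{lem}\label{lem:ell}
The constant $C_P$ is finite, and there is $\Gamma\ge1$ such that for all $u\in C_c^\infty(\Real^d)$
\[
\|\nabla u\|\le\sqrt{C_P}\,\|\cL u\|,\qquad\|\nabla^2u\|\le\Gamma\,\|\cL u\| .
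\]
For convex $U$ one can take $\Gamma=1$. The functions $\cL u$, $u\in C^\infty_c$, are dense in the subspace of $L^2(\bbf\,dq)$ of functions with mean zero.
\end{lem}

\begin{proof}
By homogeneity, $|\nabla U|\ge\beta U/|q|\ge c|q|^{\beta-1}$ and $|\nabla^2U|\le C|q|^{\beta-2}$. So for every $\epsilon>0$
\begin{equation}\label{eq:hess}
|\nabla^2U|\le\epsilon|\nabla U|^2+C_\epsilon .
\end{equation}
For $\psi\in C^1_c$, integration by parts gives
$\int|\nabla U|^2\psi^2\bbf=\int(\psi^2\Delta U+2\psi\nabla U\cdot\nabla\psi)\bbf$. With~\eqref{eq:hess} this yields
\begin{equation}\label{eq:hardy}
\|\psi\nabla U\|^2\le C\big(\|\nabla\psi\|^2+\|\psi\|^2\big).
\end{equation}
Since $|\nabla U|\to\infty$, inequality~\eqref{eq:hardy} and Rellich's theorem show that $H^1(\bbf\,dq)$ embeds compactly in $L^2(\bbf\,dq)$. Hence $C_P<\infty$. The first estimate follows from $\|\nabla u\|^2=-\scpr{u-\bar u}{\cL u}$.

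Bochner's identity reads
\[
\|\nabla^2u\|^2=\|\cL u\|^2-\int\nabla^2U(\nabla u,\nabla u)\,\bbf .
\]
It gives $\Gamma=1$ in the convex case. In general, \eqref{eq:hess} with small $\epsilon$ and~\eqref{eq:hardy} with $\psi=\partial_iu$ bound the modulus of the last integral by $\frac12\|\nabla^2u\|^2+C\|\nabla u\|^2$. This proves the second estimate.

Finally, let $\psi\in L^2(\bbf\,dq)$ be orthogonal to all $\cL u$. By elliptic regularity $\psi\in H^2_{\rm loc}$ and $\cL\psi=0$. Then $\|\chi\nabla\psi\|\le2\|\psi\nabla\chi\|$ for every $\chi\in C^\infty_c$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $\psi$ is constant.
\end{proof}

\begin{prop}\label{prop:hom}
There is an absolute constant $C_*$ such that, for every $E>0$, inequality~\eqref{eq:wpi} holds with $m=1$ and
\[
B=C_*\Gamma^6\Big(1+\frac{R(2E)^2+\beta^2d\,C_P}{(\beta-2)^2t^2}\Big),\qquad
\eta=32\,\Gamma^2e^{d-E/2}.
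\]
Here $R(2E)=R(2)E^{1/\beta}$.
\end{prop}

\begin{proof}
First let $\varphi=\cL u$ with $u\in C_c^\infty$ and $\|\varphi\|=1$. Put $Y_0=p\cdot\nabla u$ and
\[
W_0=XY_0=\varphi+\big(\nabla^2u(p,p)-\Delta u\big).
\]
For fixed $q$ the bracket has mean zero and variance $2|\nabla^2u|^2$. By Lemma~\ref{lem:ell},
\[
\scpr\varphi{W_0}=1,\qquad\|W_0\|\le2\Gamma,\qquad\|Y_0\|\le\sqrt{C_P}.
\]

Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. Let $Y=\chi(\Hamil/E)\,Y_0\in C^1_c$. Since $X\Hamil=0$, we have $W=XY=\chi(\Hamil/E)W_0$. Writing $s=\Hamil/E$,
\[
D_0Y=\chi(s)\,\nabla^2u(q,p)+\beta\big(\tfrac12\chi(s)+s\chi'(s)\big)Y_0 .
\]
On the support of $\chi(s)$ we have $|q|\le R(2E)$. So $\|D_0Y\|\le\Gamma R(2E)+5\beta\sqrt{C_P}$, and Lemma~\ref{lem:D} gives
\[
\|DY\|\le M:=\Gamma R(2E)+6\beta\sqrt{d\,C_P}.
\]

Define $\delta$ by $1/\delta=16\Gamma^2+32\Gamma M/(\kappa t)$. By Lemma~\ref{lem:key}, $\|\one_{A_\delta}(\Omega)W\|\le1/2$. Outside $A_\delta$ we have $|\sin t\lambda|\ge\delta/\pi$. Therefore
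\begin{align*}
1&=\scpr\varphi{\one_{A_\delta}(\Omega)W}+\scpr{\one_{\Real\setminus A_\delta}(\Omega)\varphi}{W}+\scpr\varphi{W_0-W}\\
&\le\frac12+\frac{2\pi\Gamma}\delta\|\sin(t\Omega)\varphi\|+2\Gamma\|\varphi\one_{\Hamil>E}\| .
\end{align*}
Removing the normalization, we obtain
\[
\|\varphi\|\le\frac{4\pi\Gamma}\delta\|\sin(t\Omega)\varphi\|+4\Gamma\|\varphi\one_{\Hamil>E}\| .
\]
Both sides are continuous in $L^2$, so by Lemma~\ref{lem:ell} this holds for every $\varphi$ of mean zero. Scaling by $\Sigma_a$ shows that $\int e^{\Hamil/2}d\mu=2^\nu$, hence $\mu(\Hamil>E)\le e^{d-E/2}$. It remains to square the inequality and use Lemma~\ref{lem:sin}.
\end{proof}

\section{The decrease of the norm under the virial conditions}

In this section we assume (V1) or (V2), and $t\ne0$ may have either sign. We denote the blocks of the derivative of $H_t$ by $Q_q,Q_p,P_q,P_p$. The first lemma says that the final position cannot ignore any direction of the momentum.

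\begin{lem}\label{lem:focus}
Let $E\ge1$, $U(q)\le E$ and $|\xi|=1$. There is $p$ with $K(p)\le CE^\theta$ and $|Q_p(q,p)\,\xi|\ge cE^{-2}$. The constants do not depend on $E,q,\xi$.
\end{lem}

\begin{proof}
Let $(Q_s,P_s)=H_s(q,p)$. Let $I$ and $I'$ be the averages of $P_s\cdot\nabla K(P_s)$ and $Q_s\cdot\nabla U(Q_s)$ over $s$ between $0$ and $t$. The action per unit time is
\[
\cA(q,p)=\frac1t\int_0^t\big(P_s\cdot\dot Q_s-\Hamil\big)\,ds=I-\Hamil .
\]
By Hamilton's equations its variation is a boundary term, $t\,d\cA=P\cdot dQ-p\cdot dq$. In particular
\begin{equation}\label{eq:var}
t\,\xi\cdot\nabla_p\cA=P\cdot Q_p\,\xi .
\end{equation}
We have $\frac d{ds}(Q_s\cdot P_s)=P_s\cdot\nabla K-Q_s\cdot\nabla U$ and $|Q_s||P_s|\le C\Hamil^\sigma$. Hence $|I-I'|\le C\Hamil^\sigma$.

Put $c_0=1/\sigma-1>0$. Under (V1), $\Hamil\le I'/\beta+I/\gamma+C$ and $I\le C\Hamil$. Under (V2), $|\Hamil-I'/\beta-I/\gamma|\le C\Hamil^\theta$. So, respectively,
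\[
c_0\Hamil-C\Hamil^\sigma\le\cA\le C\Hamil\qquad\text{or}\qquad|\cA-c_0\Hamil|\le C\Hamil^\theta .
\]
In both cases there is a constant $C_1>K(0)$ such that $U(q)\le E$ and $K(p)=C_1E^\theta$ imply $\cA(q,p)-\cA(q,0)\ge1$.

Let $s_*$ be the least $s>0$ with $K(s\xi)=C_1E^\theta$. Then $s_*\le CE$, and $|P(q,s\xi)|\le CE$ for $0\le s\le s_*$. By the mean value theorem and~\eqref{eq:var}, some $p=s\xi$ with $0\le s\le s_*$ satisfies $|t|\le CE^2|Q_p\xi|$.
\end{proof}

We call a quantity \emph{tame} if it is at most $\exp(CE^\theta)$, with $C$ independent of $E\ge1$ and of the points involved. Powers of $E$ are tame. Both virial conditions make $\log U$ and $\log K$ Lipschitz. So within distance $1$ of a point of energy $O(E)$ the energy is still $O(E)$. At such energies the first two derivatives of the Hamiltonian vector field are $O(E^\theta)$. By Gronwall's inequality the first two derivatives of $H_t$ are tame there.

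For momenta $p_1,p_2,\dots$ let $q_j=Q(q_{j-1},p_j)$, and let $G_j$ be the $d\times jd$ matrix $\partial q_j/\partial(p_1,\dots,p_j)$.

\begin{lem}\label{lem:rank}
If $U(q_0)\le E$, there are $p_1,\dots,p_d$ with $K(p_j)\le CE^\theta$ and $U(q_j)\le CE$ such that the $d$-th singular value of $G_d$ has a tame reciprocal.
\end{lem}

\begin{proof}
We choose the momenta in turn, so that the $j$-th largest singular value of $G_j$ has a tame reciprocal. Suppose this is done for some $j$ with $0\le j<d$. Let $N$ be the orthogonal complement of the first $j$ left singular vectors of $G_j$; for $j=0$ it is $\Real^d$. Then $\dim N=d-j$, and $\dist(v,N)$ is at most a tame multiple of $|G_j^\top v|$ for all $v$.

Pick a unit vector $\xi\in N$. Take $p_{j+1}$ from Lemma~\ref{lem:focus}, applied at $q_j$ with $CE$ in place of $E$. By conservation of energy, $U(q_{j+1})\le U(q_j)+K(p_{j+1})=O(E)$. With derivatives taken at $(q_j,p_{j+1})$,
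\[
|G_{j+1}^\top v|^2=|G_j^\top Q_q^\top v|^2+|Q_p^\top v|^2 .
\]
As $H_t$ is symplectic,
\begin{equation}\label{eq:sympl}
Q_pQ_q^\top=Q_qQ_p^\top,\qquad P_pQ_q^\top-P_qQ_p^\top=\mathrm{Id}.
\end{equation}

The vectors $v$ with $Q_q^\top v\in\Real\xi\oplus N^\perp$ form a subspace of dimension at least $j+1$. Take $v$ in it with $|G_{j+1}^\top v|\le1$, and write $Q_q^\top v=a\xi+w$ with $w\perp N$. Then $|Q_p^\top v|\le1$ and $|w|$ is tame. The first identity in~\eqref{eq:sympl} gives
\[
a\,Q_p\xi=Q_qQ_p^\top v-Q_pw ,
\]
so $|a|$ is tame by the choice of $p_{j+1}$. The second identity now shows that $|v|$ is tame. By the min--max principle, the $(j+1)$-st singular value of $G_{j+1}$ has a tame reciprocal.
\end{proof}

Let $O(q,r)$ denote the open ball with center $q$ and radius $r$.

\begin{lem}\label{lem:minor}
There is $r=r(E)\le\exp(-E^\theta)$, with $1/r$ tame, that has the following property. For every $q_0$ with $U(q_0)\le E$ there is a ball $O'$ of radius $r$ such that the transition kernel satisfies
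\[
T^d(x,dy)\ge\exp(-CE^\theta)\,\one_{O'}(y)\,dy\qquad\text{for all }x\in O(q_0,r).
\]
\end{lem}

\begin{proof}
Take the momenta of Lemma~\ref{lem:rank}. In the space of $d$-tuples of momenta use orthonormal coordinates $(v,w)$ centered at them, where $v\in\Real^d$ parametrizes the row space of $G_d$. Let $\Psi(x,v,w)$ be the position reached from $x$ in $d$ steps. There is a tame $\Lambda\ge\exp(E^\theta)$, independent of $q_0$, that bounds $|(\partial_v\Psi)^{-1}|$ at $(q_0,0,0)$ and bounds the first two derivatives of $\Psi$ within distance $1/\Lambda$ of this point.

Put $r_1=1/(8\Lambda^2)$ and $r=r_1^2$. Let $|x-q_0|<r$ and $|w|<r$. For $|v|<r_1$ the matrix $\partial_v\Psi(x,v,w)$ is within $1/(2\Lambda)$ of its value at $(q_0,0,0)$. So $v\mapsto\Psi(x,v,w)$ is a diffeomorphism of $\{|v|<r_1\}$ onto a set that contains the ball of radius $r_1/(2\Lambda)$ about $\Psi(x,0,w)$. Since $|\Psi(x,0,w)-q_d|\le2\Lambda r=r_1/(4\Lambda)$, this set contains $O'=O(q_d,r)$.

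On the set of momenta considered, $\prod_j\bbg(p_j)\ge\exp(-CE^\theta)$ and $|\det\partial_v\Psi|\le\Lambda^d$. We change variables from $v$ to $y=\Psi(x,v,w)$ and integrate over $|w|<r$.
\end{proof}

\begin{prop}\label{prop:gen}
For all large $E$, inequality~\eqref{eq:wpi} holds with $m=d$, $B=\exp(CE^\theta)$ and $\eta=Ce^{-E/2}$.
\end{prop}

\begin{proof}
Let $\psi=T^d\varphi$ and $\cE=\|\varphi\|^2-\|\psi\|^2$. Expanding the square shows that
\[
\cE=\iint\big(\varphi(x)-\psi(y)\big)^2\,(T^\dag)^d(x,dy)\,\bbf(x)\,dx .
\]
We use Lemma~\ref{lem:minor} for the time $-t$, that is, for $T^\dag$. Let $\varphi_q$ be the Lebesgue average of $\varphi$ over $O(q,r)$. If $U(q)\le E$, then $U$ varies by at most $CEr\le C$ on this ball. An average minimizes the quadratic deviation, so the lemma gives
\begin{equation}\label{eq:local}
\int_{O(q,r)}(\varphi-\varphi_q)^2dx\le\exp\big(CE^\theta+U(q)\big)\,\cE\qquad\text{if }U(q)\le E .
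\end{equation}

Under either virial condition there is $E_0$ such that $q\cdot\nabla U(q)>0$ when $U(q)>E_0$. Hence $U(sq)\le\max(U(q),E_0)$ for $0\le s\le1$. Let $E\ge E_0$ and $U(q)\le E$. Divide the segment $[0,q]$ into a tame number of pieces of length at most $r$. At every division point~\eqref{eq:local} applies, and the potential there is at most $U(q)+E_0$. The balls about consecutive points share a ball of radius $r/2$. Comparing their averages on it and summing along the segment, we get
\[
|\varphi_q-\varphi_0|^2\le\exp\big(CE^\theta+U(q)\big)\,\cE .
\]
Together with~\eqref{eq:local} this gives
\[
\int_{O(q,r)}(\varphi-\varphi_0)^2\,\bbf\le\exp(CE^\theta)\,\cE .
\]

A tame number of such balls covers $\{U\le E\}$. Moreover $|\varphi-\varphi_0|\le2|\varphi|_\infty$ and $\int_{U>E}\bbf\le Ce^{-E/2}$. Since $\bar\varphi=0$,
\[
\|\varphi\|^2\le\|\varphi-\varphi_0\|^2\le\exp(CE^\theta)\,\cE+Ce^{-E/2}|\varphi|_\infty^2 .\qedhere
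\]
\end{proof}

\section{Slowly converging sequences $\cT^nh$}

In this section the momenta are Gaussian. So $T$ is self-adjoint, and for real $\varphi$
\begin{equation}\label{eq:dir}
\scpr\varphi{T\varphi}=\|\varphi\|^2-\tfrac12\|\varphi\circ H_t-\varphi\|^2 .
\end{equation}

\begin{prop}\label{prop:low1}
Let $U=a|q_1|^\beta+U_1(q_2,\dots,q_d)$ have the homogeneity properties, and let $t>0$. Then $\rho_n\ge c\exp(-Cn^{\beta/(\beta+2)})$.
\end{prop}

\begin{proof}
The first coordinate evolves on its own, so we may assume $d=1$. By scaling, the orbit of energy $v$ has period $\tau(v)=\tau(1)v^{-\alpha}$, where $\alpha=1/2-1/\beta\in(0,1)$. For $k\in\mathbb N$ define the resonant energy $E_k$ by $k\,\tau(E_k)=t$. Then $E_k\to\infty$ and $E_{k+1}/E_k\to1$. Let $E=E_k$ be large and put
\[
\varphi=\max\{0,\,1-|U-E-1|\}.
\]
Both $\|\varphi\|^2$ and $\int_{\varphi\ne0}\bbf$ are comparable to $E^{1/\beta-1}e^{-E}$.

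Suppose $\varphi(q)\ne0$. Then $\Hamil(q,p)=E+y$ with $0\le y\le2+p^2/2$. On this orbit $H_t=H_s$, where
\[
0\le s=t-k\,\tau(E+y)=t\Big(1-\Big(\frac E{E+y}\Big)^\alpha\Big)\le\frac{ty}E .
\]
The force on the orbit is at most $C(E+y)^{1-1/\beta}$. So $|P-p|\le CE^{-1/\beta}(1+p^2)^2$, and by conservation of energy
\[
|\varphi(Q)-\varphi(q)|\le|U(Q)-U(q)|=\tfrac12|P^2-p^2|\le CE^{-1/\beta}(1+p^2)^4 .
\]
The involution $(q,p)\mapsto(Q,-P)$ preserves $\mu$ and exchanges the sets $\{\varphi(q)\ne0\}$ and $\{\varphi(Q)\ne0\}$. Hence $\|\varphi\circ H_t-\varphi\|^2\le CE^{-2/\beta}\|\varphi\|^2$.

Let $\psi=\varphi-\bar\varphi$. For large $E$ we have $\|\psi\|^2\ge\frac12\|\varphi\|^2\ge e^{-2E}$. By~\eqref{eq:dir}, $\scpr\psi{T\psi}\ge(1-CE^{-2/\beta})\|\psi\|^2$. Jensen's inequality for the spectral measure of $\psi$ gives
\[
\rho_n^2\ge\|T^n\psi\|^2\ge(1-CE^{-2/\beta})^{2n}\|\psi\|^2\ge\exp\big(-CnE^{-2/\beta}-2E\big).
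\]
Choose a large $E_k$ comparable to $n^{\beta/(\beta+2)}$.
\end{proof}

\begin{prop}\label{prop:low2}
Let $U=|q|^4/(4d)$ with $d$ large, and let $t\in2\pi\mathbb N$. Then $\rho_n\ge1/2$ for $n\le d/(20t^2)$.
\end{prop}

\begin{proof}
Under the target, $z=|q|^2/d$ has density proportional to $z^{d/2-1}e^{-dz^2/4}$. So $\mathbb E[z\psi'(z)]=\frac d2\mathbb E[(z^2-1)\psi(z)]$ for polynomials $\psi$. The choices $\psi=1$ and $\psi=z-1$ give
\[
\mathbb Ez^2=1,\qquad\mathbb E[(z+1)(z-1)^2]=\tfrac2d\,\mathbb Ez\le\tfrac2d .
\]
Along the motion the first coordinate satisfies $\ddot q_1+q_1=(1-z)q_1$. Duhamel's formula at time $t\in2\pi\mathbb N$, the invariance of $\mu$ and rotational symmetry give
\[
\|Q_1-q_1\|^2\le t^2\|(z-1)q_1\|^2=t^2\,\mathbb E[z(z-1)^2]\le2t^2/d .
\]

The function $\varphi=\sin q_1$ is $1$-Lipschitz and has mean zero. As $d\to\infty$ we have $z\to1$ in probability, so $q_1$ tends in law to a standard Gaussian. Thus $\|\varphi\|^2\to(1-e^{-2})/2>0.4$. Since $\lambda^{2n}\ge1-2n(1-\lambda)$ for real $\lambda$, the spectral theorem and~\eqref{eq:dir} give
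$\|T^n\varphi\|^2\ge\|\varphi\|^2-2nt^2/d\ge0.3$.
\end{proof}

\begin{prop}\label{prop:low3}
For every $t>0$ there is an even potential on $\Real$ that satisfies \textup{(V1)} with Gaussian momenta and has $\rho_n(\infty,1)\ge n^{-2}$ for infinitely many $n$.
\end{prop}

\begin{proof}
Choose a smooth non-increasing $\tau:(0,\infty)\to(0,\infty)$ with
\[
\tau=t\ \text{ on }[1,2],\qquad\tau(16v)=\tau(v)/2,\qquad v\tau'(v)\ge-0.4\,\tau(v).
\]
This is possible because $\log2/\log8<0.4$. Define
\[
x(v)=\frac{\sqrt v}{2\sqrt2\,\pi}\int_0^1\frac{\tau(vs)}{\sqrt{1-s}}\,ds .
\]
This function is smooth on $(0,\infty)$, and $x(16v)=2x(v)$. Differentiation gives $0.1\le vx'(v)/x(v)<1/2$. The quotient is unchanged under $v\mapsto16v$, so it is at most $1/\beta$ for some $\beta\in(2,4]$.

Let $U$ be the even function with $U(0)=0$ and $U(x(v))=v$. It is smooth off the origin, $U(2q)=16U(q)$ and $qU'(q)\ge\beta U(q)$. Hence $U\ge cq^4$ and $|U^{(i)}|\le C|q|^{4-i}$ for $i\le3$. So $U$ is $C^3$ and, after adding constants, (V1) holds with $\gamma=2$. By Abel's inversion formula~\cite[\S12]{LL}, the orbit of energy $v$ has period $\tau(v)$. For $E=16^j$ with $j\in\mathbb N$, all orbits with energy in $[E,2E]$ therefore have period $t/2^j$, and $H_t$ fixes their points.

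Let $\varphi$ be the indicator of $\{E\le U\le E+1\}$. A point of this set stays where it is unless $p^2/2>E-1$, which has probability at most $e^{1-E}$. For $n=\lfloor e^{E-2}\rfloor$ and large $j$ we get $T^n\varphi-\bar\varphi\ge1-e^{-1}-\bar\varphi\ge1/2$ on the set. Its mass is comparable to $E^{-3/4}e^{-E}$, so $\rho_n(\infty,1)\ge n^{-2}$ when $j$ is large.
\end{proof}

\end{document}
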